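\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{problem*}{Problem}
\newcommand{\MPB}{\mathit{MPB}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\poly}{\mathrm{poly}}

\title{Competitive Equilibrium with Chores:\\ Inapproximability of the Exchange Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well a competitive equilibrium (CE) can be approximated when $n$ agents with linear disutilities exchange divisible chores. With equal incomes (CEEI) the problem has an FPTAS. In the exchange model, inverse-polynomial error is known to be PPAD-hard~\cite{CGMM22a}. This leaves room for a constant-factor or polynomial-factor approximation, and we rule out both unless PPAD $=$ P. We give three results, all for finite positive disutilities:
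\begin{itemize}
\item For every efficiently computable factor $C\le 2^{\poly(n)}$, it is PPAD-hard to find prices and an allocation of all chores in which each agent's disutility is at most $C$ times that of her optimal bundle.
\item If everyone owns at least a $\theta/n$ share of every chore, then the CEEI algorithm assigns only minimum pain-per-buck chores and makes nobody earn more than $(1+\varepsilon)/\theta$ times what she owes. This is optimal up to a logarithmic factor: the same guarantee with factor $C$ is PPAD-hard for $\theta=\Omega(1/(C\log(nC)))$.
\item Giving up prices does not remove the difficulty. An $n$-approximate core allocation can be found in polynomial time, while finding an $n^{1/3-\varepsilon}$-approximate one is PPAD-hard for every fixed $\varepsilon\in(0,1/3)$.
\end{itemize}
\end{abstract}

\section{Introduction}

Competitive equilibrium (CE) is the standard way of organizing trade through prices. In the \emph{exchange} (Arrow-Debreu) model, agents arrive with endowments, and the prices determine what these are worth. In the \emph{Fisher} model the budgets are fixed in advance, and in \emph{CE with equal incomes} (CEEI) they are also equal. Throughout the paper, there are $n$ agents with linear preferences over $m$ divisible items.

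\paragraph{CE with goods.} When the items are goods, an exact CE can be computed in polynomial time in all three models~\cite{Jai07,GV19}. A crude approximation requires no algorithm at all: if each good has unit supply and unit price, then the agents together hold $m$ units of money, so no good is demanded more than $m$ times.

\paragraph{CE with chores.} When the items are chores, an agent owes the price of the chores she brings, and she earns this amount by working. The set of equilibria can now be disconnected~\cite{BMSY17}, and finding an exact CE is CLS-complete already in the Fisher model~\cite{KMN26,LMT26}. Approximation is therefore the natural goal. For CEEI it succeeds, as there is an FPTAS~\cite{BCM22,CGMM22a}. For the exchange model, Chaudhury, Garg, McGlaughlin and Mehta~\cite{CGMM22a} showed that relative error $1/\poly(n)$ in the earnings is PPAD-hard. To our knowledge, this is the strongest inapproximability result in the literature for linear chores. It excludes an FPTAS, but it does not say whether one can compute prices that are right to within one percent, a factor of two, or a factor of $n$.

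Our main result is that even an exponential factor is intractable, under a very permissive notion of approximation. A \emph{weak $C$-CE} consists of nonzero prices and an allocation of all the chores in which each agent's disutility is at most $C$ times that of her optimal bundle. Agents may be assigned any chores, and their earnings need not match what they owe. We call $C=C(n)$ \emph{admissible} if it is a positive integer computable in time $\poly(n)$. Examples are any constant, $n^{100}$ and $2^{n^{100}}$.

\begin{theorem}\label{thm:weak}
For every admissible $C$, finding a weak $C$-CE in the exchange model is PPAD-hard. This holds even if $m=O(n)$, each chore has a single owner, and all disutilities lie in $\{\Lambda,\Lambda^2,\dots,\Lambda^{21}\}$ for an integer $\Lambda=O(Cn^2)$.
\end{theorem}

These instances always have an exact CE. The theorem implies that the problem stays hard when market clearing, optimality of the assigned chores and the earning requirements are \emph{all} relaxed by exponential factors. It also stays hard if the algorithm may first distort every disutility by an exponential factor (Observation~\ref{obs:relax}). In the CEEI model, by contrast, a distortion of $1+1/\poly(n)$ suffices to obtain an exact CE in polynomial time~\cite{CGMM22a}.

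We next locate the transition between the two models. Call an instance \emph{$\theta$-shared} if every agent owns at least a $\theta/n$ fraction of every chore. Then $\theta=1$ is CEEI and $\theta=0$ is the general exchange model. In a \emph{$C$-CE}, all chores are allocated, agents do only their minimum pain-per-buck chores, and nobody earns more than $C$ times what she owes. One can always ignore the endowments and run the CEEI algorithm. We show that, in the worst case, this loses only a logarithmic factor against any polynomial-time algorithm, unless PPAD $=$ P.

\begin{theorem}\label{thm:shared}
\begin{enumerate}
\item[(i)] For $\theta,\varepsilon\in(0,1]$, a $\frac{1+\varepsilon}{\theta}$-CE of a $\theta$-shared instance can be found in time polynomial in the input size and $1/\varepsilon$.
\item[(ii)] There is a constant $c>0$ such that, for every admissible $C$, finding a $C$-CE is PPAD-hard on $\theta$-shared instances with $\theta=c/(C\log_2(2nC))$. This holds even if all disutilities are powers of two.
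\end{enumerate}
\end{theorem}

Finally, one may hope to keep the main benefit of a CE while giving up prices. Every CE allocation is in the \emph{core}: no group of agents would all be better off by leaving and doing their own chores among themselves. An allocation is in the \emph{$C$-core} if no group can reduce every member's disutility by a factor of more than $C$ in this way. Here a bounded approximation is possible, but the best achievable factor is polynomial in $n$.

\begin{theorem}\label{thm:core}
\begin{enumerate}
\item[(i)] An allocation in the $n$-core can be found in polynomial time.
\item[(ii)] For every fixed $\varepsilon\in(0,1/3)$, finding an allocation in the $n^{1/3-\varepsilon}$-core is PPAD-hard, even if $m\le n^{\varepsilon}$.
\end{enumerate}
\end{theorem}

We do not determine the exact exponent in Theorem~\ref{thm:core}, nor whether the logarithm in Theorem~\ref{thm:shared} is necessary.

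\medskip
\noindent\textbf{Organization of the rest of the paper.} Section~\ref{sec:model} gives the definitions and the main ideas. Section~\ref{sec:rw} discusses applications and related work. The two algorithms are in Section~\ref{sec:alg}, and the three hardness proofs are in Section~\ref{sec:hard}.

\section{Model and Technical Overview}\label{sec:model}

Each chore $j\in[m]$ has unit supply. Agent $i\in[n]$ has a rational disutility $d_{ij}\in(0,\infty)$ per unit of chore $j$, so a bundle $y\in\mathbb R^m_{\ge0}$ costs her $D_i(y)=\sum_j d_{ij}y_j$. An allocation $x=(x_1,\dots,x_n)$ is \emph{complete} if $\sum_i x_{ij}=1$ for all $j$.

\paragraph{Exchange model.} Agent $i$ owns a nonzero rational bundle $w_i$, where $\sum_i w_{ij}=1$ for all $j$. Price vectors $p$ are always nonnegative and nonzero. Given $p$ and $x$, the \emph{bill}, the \emph{earning} and the \emph{minimum pain per buck} of agent $i$ are
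\[
b_i=\langle w_i,p\rangle,\qquad e_i=\langle x_i,p\rangle,\qquad \MPB_i=\min_{j:\,p_j>0} d_{ij}/p_j .
\]
Every bundle $y$ satisfies
\begin{equation}\label{eq:mpb}
D_i(y)\ \ge\ \MPB_i\cdot\langle y,p\rangle ,
\end{equation}
and the least disutility with which $i$ can earn her bill is $\OPT_i=\MPB_i\cdot b_i$.

\begin{definition}
Let $C\ge1$, and let $x$ be a complete allocation.
\begin{enumerate}
\item $(p,x)$ is a \emph{$C$-CE} if, for every agent $i$, we have $e_i\le C b_i$, and $x_{ij}>0$ implies $d_{ij}=\MPB_i\cdot p_j$.
\item $(p,x)$ is a \emph{weak $C$-CE} if $D_i(x_i)\le C\cdot\OPT_i$ for every agent $i$.
\item $x$ is in the \emph{$C$-core} if there is no nonempty $S\subseteq[n]$ with bundles $(y_i)_{i\in S}$ such that $\sum_{i\in S}y_i=\sum_{i\in S}w_i$ and $C\cdot D_i(y_i)<D_i(x_i)$ for all $i\in S$.
\end{enumerate}
\end{definition}

Since $\sum_i e_i=\sum_i b_i$, a $1$-CE is an exact CE. A $(1-\varepsilon)$-approximate CE in the sense of~\cite{BCM22,CGMM22a} is a $(1+\varepsilon)$-CE that also satisfies $e_i\ge(1-\varepsilon)b_i$ for all $i$.

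An exact CE exists whenever all disutilities are finite and every agent owns something. This is a special case of the existence theorem of~\cite{CGMM22b}. By~\eqref{eq:mpb}, a bundle that agent $i$ strictly prefers to her CE bundle is worth less than $b_i$, so every CE allocation is in the $1$-core. All of our search problems therefore have solutions.

Weak equilibria subsume the other usual relaxations.

\begin{observation}\label{obs:relax}
Let $d_{ij}\le d'_{ij}\le C_1d_{ij}$ for all $i,j$, and define $\MPB'_i$ with respect to $d'$. Suppose that prices $p$ and an allocation $x$ satisfy, for all $i$ and $j$,
\[
\textstyle\sum_k x_{kj}\ge 1/C_2,\qquad x_{ij}>0\Rightarrow d'_{ij}\le C_3\,\MPB'_i\,p_j,\qquad e_i\le C_4b_i .
\]
Let $\bar x_{ij}=x_{ij}/\sum_k x_{kj}$. Then $(p,\bar x)$ is a weak $C_1C_2C_3C_4$-CE for the disutilities $d$.
\end{observation}

\begin{proof}
The allocation $\bar x$ is complete, and
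$D_i(\bar x_i)\le C_2\sum_j d'_{ij}x_{ij}\le C_2C_3\,\MPB'_i\,e_i\le C_1C_2C_3C_4\,\OPT_i$.
\end{proof}

\subsection{PPAD-Hardness for the Exchange Model}

\paragraph{The obstacle: money does not amplify.} The reduction of~\cite{CGMM22a} stores a variable in the ratio of two nearly equal prices. These prices set the bills of their owners, whose earnings then drive the next pair of prices. This needs accurate earnings. If an earning may be off by a large factor $C$, then a bill can only be relied on to move a price that is about $C$ times smaller. A signal carried by money thus fades at every gate, and it cannot travel around a cycle of the circuit.

\paragraph{Workloads as signals.} We store variables in the agents' \emph{workloads}. All disutilities are powers of a number $\Lambda\gg C$. The \emph{level} of an agent is, roughly, the logarithm to base $\Lambda$ of her total disutility. On this scale a factor of $C$ is negligible. Each variable $v$ has two agents, $v^0$ and $v^1$. Their chores force their levels to sum to $20$ or $21$, and the way this sum is split is the value of $v$.

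Each chore of $v$ is labeled with a guess of the levels of the gate's inputs. If the guess is far off, then an input agent can do the chore at a negligible fraction of her workload. The chore is owned by $v^0$ or by $v^1$, according to the output of the gate on the guessed inputs. So the agent who stands for the wrong output owns only chores that others can do almost for free. She should then have almost no work, which would push $v$ to the right value.

\paragraph{Local blocking coalitions.} The last step is delicate in a weak CE, because different parts of the market may have prices of very different magnitudes, or zero prices. We handle this with an argument that does not mention prices. The chores of an input also guess the levels of the variables that it \emph{feeds}, in such a way that the output agents can nearly afford to do all of them. If a gate is violated, then a coalition with many copies of the output agents and few copies of the input agents can make all of its members far better off. It uses at most six kinds of agents, in proportions $\Lambda^3:\Lambda:1$.

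No price vector is compatible with such a coalition, which gives Theorem~\ref{thm:weak}. Making $\Lambda^3$ actual copies of each agent gives Theorem~\ref{thm:core}(ii). For Theorem~\ref{thm:shared}(ii), we add ladders of chores that force every agent of positive level to earn a nearly average amount. The shared part of the endowment is too small to justify this earning.

\subsection{Approximation Algorithms}

Theorem~\ref{thm:shared}(i) is a direct consequence of the CEEI algorithm of~\cite{CGMM22a}. For the core, we admit the agents one at a time. Each newcomer may use the full capacity of all earlier agents, and her own capacity is the least effort she must add to get her chores done. Every capacity is used at most $n$ times. No coalition can do strictly better than its capacities, as this would contradict the minimality of its last member's capacity.

\section{Applications and Further Related Work}\label{sec:rw}

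The exchange model describes time banks and similar platforms on which people trade services~\cite{CGMM22a}. Our results say that, in the worst case, such a platform cannot efficiently compute even roughly correct prices. It also cannot efficiently prevent a subgroup from gaining a polynomial factor by leaving. Theorem~\ref{thm:shared} quantifies a remedy: pool a $\theta$ fraction of all chores, and accept that some members earn up to about $1/\theta$ times what they owe.

Inapproximability results for markets with goods need nonlinear utilities~\cite{CPY17,Rub18}. Deligkas, Fearnley, Hollender and Melissourgos~\cite{DFHM24b} prove hardness for every clearing error below $1/11$ with separable piecewise-linear concave utilities. When bundles need only be optimal up to a small constant factor, they obtain hardness under the PCP-for-PPAD conjecture~\cite{DFHM26}. Theorem~\ref{thm:weak} allows approximately optimal bundles and needs no such conjecture, although our disutilities, unlike a constant-range construction, span a range of $(nC)^{O(1)}$.

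Several of our ingredients come from earlier work. We reduce from the Pure-Circuit problem of~\cite{DFHM24a}. Pairing two objects per variable is standard in market reductions~\cite{CPY17,CGMM22a}. Shah~\cite{Sha26} encodes Pure-Circuit in the supporting weights of agents, with chores acting as threshold tests. He uses this to prove hardness of fair and efficient allocation of \emph{indivisible} chores with inverse-polynomial errors. Our covering and blocking conditions are modeled on Scarf's primitive sets~\cite{Sca67}; Scarf's lemma and the cores of general balanced games were shown to be PPAD-hard in~\cite{KPR13}. Turning weighted coalitions into real ones by replication goes back to Debreu and Scarf~\cite{DS63}, and multiplicative relaxations of the core are common for public goods~\cite{FMS18}.

\section{Approximation Algorithms}\label{sec:alg}

\subsection{Shared Endowments}

We use the following result~\cite[Theorem 1]{CGMM22a}. Given finite disutilities and $\delta\in(0,1)$, one can compute prices and a complete allocation in which agents do only minimum pain-per-buck chores and $1-\delta\le e_i\le1+\delta$ for all $i$. The running time is polynomial in the input size and $1/\delta$.

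\begin{proof}[Proof of Theorem~\ref{thm:shared}(i)]
Run this algorithm with $\delta=\varepsilon/3$. Then $\sum_jp_j=\sum_ie_i\ge(1-\delta)n$, and hence $b_i\ge(1-\delta)\theta$ for every $i$. Therefore $e_i/b_i\le\frac{1+\delta}{(1-\delta)\theta}\le\frac{1+\varepsilon}{\theta}$.
\end{proof}

\subsection{The Core}

\begin{proof}[Proof of Theorem~\ref{thm:core}(i)]
For $i=1,\dots,n$ in turn, solve the following linear program over bundles $y_1,\dots,y_i\ge0$:
\[
K_i\ =\ \min\Big\{D_i(y_i)\ :\ \sum_{k\le i}y_k=w_i,\quad D_k(y_k)\le K_k\ \text{ for all }k<i\Big\}.
\]
It is feasible, since $i$ can do her own chores. Let $y^i$ be a basic optimal solution. Earlier optima appear only on the right-hand side, so each round multiplies the common denominator by a number whose length is polynomial in the original input. The total running time is therefore polynomial.

Output $x_k=\sum_{i\ge k}y^i_k$. This allocation is complete, and $D_k(x_k)\le nK_k$ for all $k$.

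Suppose that $S$ and $(y_k)_{k\in S}$ violate the $n$-core condition. Then $D_k(y_k)<K_k$ for all $k\in S$. Let $i=\max S$. As $\sum_{k\in S}y_k\ge w_i$, we can shrink these bundles so that they sum to $w_i$. Giving empty bundles to the agents outside $S$ yields a feasible solution of the $i$-th program with value less than $K_i$, a contradiction.
\end{proof}

\section{PPAD-Hardness for the Exchange Model}\label{sec:hard}

All three reductions start from the following PPAD-complete problem.

\begin{problem*}[Pure-Circuit~\cite{DFHM24a}]
\textbf{Given:} A set $V$ of nodes and a set of \textsc{Nor} and \textsc{Purify} gates. Each gate involves three distinct nodes, and each node is an output of exactly one gate.

\noindent\textbf{Find:} A value in $\{0,1,\bot\}$ for each node such that all gates are satisfied:
\begin{itemize}
\item \textsc{Nor}, with inputs $u,u'$ and output $v$: if both inputs are $0$ then $v$ is $1$, and if some input is $1$ then $v$ is $0$.
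\item \textsc{Purify}, with input $u$ and outputs $v,v'$: at least one output is in $\{0,1\}$, and if $u$ is in $\{0,1\}$ then both outputs equal $u$.
\end{itemize}
\end{problem*}

We may assume that each node is an input of at most one gate. Indeed, if $u$ feeds several gates, attach a binary tree of \textsc{Purify} gates to $u$ and let each of those gates read its own leaf. Whenever $u$ is in $\{0,1\}$, all the leaves equal $u$. So a solution of the new instance restricts to a solution of the old one.

The \emph{inputs of $v$} are the inputs of the gate that outputs $v$. Two nodes are \emph{neighbors} if one is an input of the other. Each node has at most four neighbors.

\subsection{Agent and Chore Sets}

For each node $v$ there are two agents, $v^0$ and $v^1$. There is also a chore $(v,s)$ for every vector $s$ that assigns a \emph{guess} in $\{1,\dots,20\}$ to $v$ and to each neighbor of $v$. In total there are $N=2|V|$ agents and $M\le20^5|V|$ chores.

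\paragraph{Exponents.} Disutilities will be specified by exponents $a_{kj}\in\{1,\dots,21\}$. For the chore $j=(v,s)$ they are as follows, where $u$ ranges over the neighbors of $v$.
\[
\begin{array}{c|ccccc}
\text{agent }k & v^1 & v^0 & u^1 & u^0 & \text{all others}\\ \hline
a_{kj} & s_v & 21-s_v & s_u+1 & 22-s_u & 21
\end{array}
\]
Thus the exponents of the two agents of $v$ sum to $21$, and the exponents of the two agents of a neighbor sum to $23$.

\paragraph{Owners.} Define $g_v(s)\in\{0,1\}$ by setting $g_v(s)=1$ exactly in the following cases:
\begin{itemize}
\item $v$ is the output of a \textsc{Nor} gate with inputs $u,u'$, and $s_u\le5$ and $s_{u'}\le5$;
\item $v$ is the first output of a \textsc{Purify} gate with input $u$, and $s_u>5$;
\item $v$ is the second output of a \textsc{Purify} gate with input $u$, and $s_u>15$.
\end{itemize}
The \emph{owner} of $j=(v,s)$ is $o(j)=v^{g_v(s)}$. No function $g_v$ is constant, so every agent owns a chore.

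\subsection{Covering and Unblocked Profiles Solve the Circuit}

A \emph{profile} $z$ assigns an integer \emph{level} $z(k)\ge0$ to each agent $k$.

\begin{definition}\label{def:block}
A profile $z$ is \emph{covering} if for every chore $j$ there is an agent $k$ with $a_{kj}\le z(k)$. It is \emph{blocked} if there are a nonempty set $S$ of agents with positive levels, and \emph{ranks} $r_k\in\{0,1,3\}$ for $k\in S$, such that every chore $j$ with $o(j)\in S$ has a \emph{server} $k\in S$ satisfying
\begin{equation}\label{eq:serve}
a_{kj}+r_{o(j)}\ \le\ z(k)+r_k-1 .
\end{equation}
\end{definition}

For the rest of this subsection, fix a profile $z$ that is covering and not blocked.

\begin{lemma}[Level regulation]\label{lem:sum}
Every level is at most $20$, and $z(v^0)+z(v^1)\in\{20,21\}$ for every node $v$.
\end{lemma}

\begin{proof}
An agent has exponent at most $20$ on each chore she owns. So if $z(k)\ge21$, then $S=\{k\}$ blocks with rank $0$.

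Suppose that $z(v^0)+z(v^1)\ge22$. Then both levels are positive. On each chore $(v,s)$ the two exponents sum to $21$, so one of them is strictly below the level of its agent. Hence $S=\{v^0,v^1\}$ blocks with ranks $0$. This proves the upper bound for all nodes.

Suppose that $z(v^0)+z(v^1)\le19$. We exhibit a chore $(v,s)$ that is not covered. Let $s_v=z(v^1)+1$. Then $s_v>z(v^1)$ and $21-s_v>z(v^0)$. For each neighbor $u$, let $s_u=\max\{z(u^1),1\}$. Then $s_u+1>z(u^1)$. The two upper bounds give $s_u+z(u^0)\le21$, so also $22-s_u>z(u^0)$. Every other agent has exponent $21$, which exceeds her level.
\end{proof}

Call a guess $s_u$ \emph{close} if $z(u^1)-5<s_u\le z(u^1)+5$.

\begin{lemma}[Gate enforcement]\label{lem:gate}
Let $\gamma\in\{0,1\}$. Suppose that $g_v(s)=\gamma$ whenever the guesses for all inputs of $v$ are close. Then $z(v^{1-\gamma})=0$.
\end{lemma}

\begin{proof}
Write $i=v^{1-\gamma}$ and $i'=v^{\gamma}$, and suppose that $z(i)\ge1$. Give rank $3$ to $i$, rank $1$ to $i'$, and rank $0$ to both agents of each input of $v$. Let $S$ consist of those of these agents that have positive level; in particular $i\in S$. We find a server for every chore $j$ owned in $S$, which contradicts the assumption that $z$ is not blocked. By Lemma~\ref{lem:sum}, the two levels of each node sum to at least $20$.

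\begin{itemize}
\item \emph{$j=(v,s)$ is owned by $i$.} Then $g_v(s)\ne\gamma$, so the guess for some input $u$ is not close. If $s_u\le z(u^1)-5$, then $k=u^1$ has $a_{kj}=s_u+1\le z(k)-4$. If $s_u\ge z(u^1)+6$, then $k=u^0$ has $a_{kj}=22-s_u\le16-z(u^1)\le z(k)-4$. In either case $k$ has positive level, so $k\in S$. Moreover $a_{kj}+3\le z(k)-1$, which is~\eqref{eq:serve}.

\item \emph{$j$ is owned by $i'\in S$.} Here $a_{ij}+a_{i'j}=21$. If $a_{i'j}\le z(i')-1$, then $i'$ is a server. Otherwise $a_{ij}\le21-z(i')\le z(i)+1$. Then $a_{ij}+1\le z(i)+3-1$, and $i$ is a server.

\item \emph{$j$ is owned by an agent of an input of $v$.} Since $v$ is a neighbor of that input, $a_{ij}+a_{i'j}=23$. If $a_{i'j}\le z(i')$, then $i'\in S$, and she is a server because her rank is $1$ and the owner's rank is $0$. Otherwise $a_{ij}\le22-z(i')\le z(i)+3-1$, and $i$ is a server.\qedhere
\end{itemize}
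\end{proof}

\begin{lemma}[Decoding]\label{lem:decode}
Give node $v$ the value $1$ if $z(v^0)=0$, the value $0$ if $z(v^1)=0$, and the value $\bot$ otherwise. This assignment solves the Pure-Circuit instance.
\end{lemma}

\begin{proof}
The values are well defined by Lemma~\ref{lem:sum}. If $u$ has value $0$, then every close guess has $s_u\le5$. If $u$ has value $1$, then $z(u^1)=20$, and every close guess has $s_u>15$. By Lemma~\ref{lem:gate}, a node $v$ has value $\gamma$ whenever $g_v=\gamma$ on all close guesses. From the definition of $g_v$, all \textsc{Nor} gates are therefore satisfied, and each \textsc{Purify} gate copies an input in $\{0,1\}$ to both outputs.

Now consider a \textsc{Purify} gate whose input $u$ has any value. If $z(u^1)\ge10$, then all close guesses exceed $5$, and the first output has value $1$. If $z(u^1)\le10$, then all close guesses are at most $15$, and the second output has value $0$.
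\end{proof}

In each reduction below, it thus suffices to compute a covering, unblocked profile from a solution of the market problem.

\subsection{Weak Equilibria}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Let $C=C(N)$ and $\Lambda=2CNM$. The market has the $N$ agents and $M$ chores above, with $d_{kj}=\Lambda^{a_{kj}}$. Chore $j$ belongs entirely to $o(j)$. This instance can be built in polynomial time and has the stated form.

Let $(p,x)$ be a weak $C$-CE. Let $z(k)$ be the largest integer $z\ge1$ with $\Lambda^z\le N\cdot D_k(x_k)$, and let $z(k)=0$ if there is none.

\emph{The profile is covering.} For each chore $j$, some agent $k$ has $x_{kj}\ge1/N$. Then $N\cdot D_k(x_k)\ge\Lambda^{a_{kj}}$, so $z(k)\ge a_{kj}$.

\emph{The profile is not blocked.} Suppose that $S$ and $r$ block it, and fix a server for each chore owned in $S$. For $k\in S$, let the bundle $y_k$ contain $\Lambda^{r_{o(j)}-r_k}$ units of each chore $j$ that $k$ serves. By~\eqref{eq:serve} and $z(k)\ge1$,
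\[
D_k(y_k)\ \le\ M\Lambda^{z(k)-1}\ \le\ \frac{MN}{\Lambda}\,D_k(x_k)\ =\ \frac{D_k(x_k)}{2C}\ \le\ \frac{\OPT_k}{2}.
\]
By~\eqref{eq:mpb}, this gives $\langle y_k,p\rangle\le b_k/2$. Also $b_k>0$, because $0<D_k(x_k)\le C\cdot\MPB_k\cdot b_k$. Hence $\langle y_k,p\rangle<b_k$ for all $k\in S$. This is impossible, since
\[
\sum_{k\in S}\Lambda^{r_k}\langle y_k,p\rangle\ =\ \sum_{j:\,o(j)\in S}\Lambda^{r_{o(j)}}p_j\ =\ \sum_{k\in S}\Lambda^{r_k}b_k .
\]
Lemma~\ref{lem:decode} completes the reduction.
\end{proof}

The best achievable factor is also polynomially related to the range of the disutilities.

\begin{corollary}
Let $\Delta=\max_{i,j}d_{ij}/\min_{i,j}d_{ij}$. A weak $\Delta$-CE can be found in polynomial time, and finding a weak $\Delta^{1/21}$-CE is PPAD-hard.
\end{corollary}

\begin{proof}
Unit prices together with $x_i=w_i$ form a weak $\Delta$-CE. For hardness, take $C=(20^5N^2)^{20}$ in the proof above. Then $\Lambda\le20^5N^2C=C^{21/20}$, and so $\Delta\le\Lambda^{20}\le C^{21}$.
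\end{proof}

\subsection{Shared Endowments}

\begin{proof}[Proof of Theorem~\ref{thm:shared}(ii)]
Let $C=C(N)$, and set
\[
Q=2\lceil\log_2(200\,CNM)\rceil,\qquad \Lambda=2^Q,\qquad \theta=\frac1{200\,QC}.
\]
Since $2^{Q/2}\ge Q$, we have $\Lambda\ge200\,QCNM$. Since $M=O(N)$, we have $\theta\ge c/(C\log_2(2NC))$ for an absolute constant $c>0$. It therefore suffices to build a $\theta$-shared instance.

\emph{The instance.} Keep the $N$ agents. Replace each original chore $j$ by the \emph{rungs} $(j,i,t)$, one for every agent $i$ and every $t\in\{1,\dots,Qa_{ij}\}$. Each rung is a chore with unit supply. The rung $(j,i,t)$ has disutility $2^t$ for agent $i$, and $\Lambda^{a_{kj}}$ for each agent $k\ne i$. Every agent owns a $\theta/N$ share of it, and $o(j)$ owns the remaining $1-\theta$ in addition. Each original chore has at most $21QN$ rungs, so the instance has polynomial size.

\emph{The profile.} Let $(p,x)$ be a $C$-CE, and put $\beta_k=1/\MPB_k$. For every agent $k$, the price of a rung is at most $\beta_k$ times her disutility for it, with equality if she does part of it. Each rung is done by someone. Writing
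\[
\pi_j=\min_k\beta_k\Lambda^{a_{kj}}
\]
and using $2^t\le\Lambda^{a_{ij}}$, we find that the price of $(j,i,t)$ is $\min\{\pi_j,\ \beta_i2^t\}$. Scale the prices so that $\sum_j\pi_j=1$. Let $z(k)$ be the largest integer $z\ge1$ with $\beta_k\Lambda^z\le1$, and let $z(k)=0$ if there is none. This profile is covering, because $\pi_j\le1$ for all $j$.

Suppose that $S$ and $r$ block $z$, and let $i\in S$ have the largest rank. We show that $e_i>Cb_i$.

\emph{The bill of $i$ is small.} Let $o(j)=i$, and let $k$ be a server of $j$. As $r_k\le r_i$, inequality~\eqref{eq:serve} gives $a_{kj}\le z(k)-1$. Hence $\pi_j\le\beta_k\Lambda^{z(k)-1}\le1/\Lambda$. The rungs of any original chore $j$ have total price at most $21QN\pi_j$. Therefore
\[
b_i\ \le\ \frac{\theta}{N}\cdot21QN+\frac{21QNM}{\Lambda}\ \le\ \frac{42}{200\,C}\ <\ \frac1{4C}.
\]

\emph{The earning of $i$ is large.} Since $z(i)\ge1$, we have $\beta_i\le1/\Lambda$. Consider any original chore $j$ with $\pi_j>2\beta_i$, and let $t$ be the largest integer with $\beta_i2^t<\pi_j$. Then $t\ge1$, and $t<Qa_{ij}$ because $\pi_j\le\beta_i\Lambda^{a_{ij}}$. So the rung $(j,i,t)$ exists, and its price $\beta_i2^t$ lies in $[\pi_j/2,\pi_j)$. Every $k\ne i$ has $\beta_k\Lambda^{a_{kj}}\ge\pi_j$, so $i$ does this rung entirely. Summing over all such $j$,
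\[
e_i\ \ge\ \frac{1-2M\beta_i}{2}\ \ge\ \frac{1-2M/\Lambda}{2}\ \ge\ \frac14 .
\]

This contradicts $e_i\le Cb_i$. Thus $z$ is not blocked, and Lemma~\ref{lem:decode} applies.
\end{proof}

\subsection{The Core}

\begin{proof}[Proof of Theorem~\ref{thm:core}(ii)]
Let $h=\lceil1/\varepsilon\rceil$, $\Lambda=(2NM)^h$ and $R=\Lambda^3$. Keep the $M$ original chores, with $d_{kj}=\Lambda^{a_{kj}}$. Replace each agent $k$ by $R$ identical copies. Each copy owns a $1/R$ share of every chore $j$ with $o(j)=k$.

The market has $n=N\Lambda^3\le\Lambda^{3+1/h}$ agents, which is polynomial for fixed $\varepsilon$. It has $M\le\Lambda^{1/h}\le n^\varepsilon$ chores. Put $C=\Lambda/(2NM)=\Lambda^{1-1/h}$. Then
\[
n^{1/3-\varepsilon}\ \le\ \Lambda^{1+1/(3h)-3\varepsilon}\ \le\ C,
\]
so it suffices to decode an allocation $x$ in the $C$-core. Note that $x$ need not treat the copies of an agent equally.

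Let $T_k$ be the total disutility under $x$ of the copies of $k$. Let $z(k)$ be the largest integer $z\ge1$ with $\Lambda^z\le NT_k$, and let $z(k)=0$ if there is none. For each chore, the copies of some agent together do at least $1/N$ of it. Hence $z$ is covering.

Suppose that $S$ and $r$ block $z$, and fix a server for each chore owned in $S$. For each $k\in S$, select the $\Lambda^{r_k}\le R$ copies of $k$ with the largest disutilities, and discard any whose disutility is zero. The selected copies of $k$ have total disutility
\[
T'_k\ \ge\ \Lambda^{r_k}T_k/R\ >\ 0 .
\]
Consider the coalition of all selected copies. It owns at most $\Lambda^{r_{o(j)}}/R$ units of each chore $j$ with $o(j)\in S$, and nothing else. Assign what it owns of $j$ to the selected copies of the server of $j$, in proportion to their disutilities under $x$. By~\eqref{eq:serve}, the new total disutility of the selected copies of $k$ is at most
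\[
\frac{M\Lambda^{z(k)+r_k-1}}{R}\ \le\ \frac{MN}{\Lambda}\cdot\frac{\Lambda^{r_k}T_k}{R}\ \le\ \frac{T'_k}{2C}.
\]
The work is split proportionally, so each member's new disutility is at most a $1/(2C)$ fraction of her old one, which is positive. This contradicts the assumption that $x$ is in the $C$-core. Thus $z$ is not blocked, and Lemma~\ref{lem:decode} applies.
\end{proof}

\end{document}
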